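\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\inp}[2]{\langle #1,#2\rangle}
\newcommand{\lu}{\textsc{LocalUpdate}}

\title{On the Boundary Between Convergence and Universality\\ in Local Update Methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Local update methods such as FedAvg, Reptile and first-order MAML are known to minimize a surrogate loss when all clients are quadratic. We determine what they do when the clients are only $L$-smooth and $\mu$-strongly convex. To each method we attach a number, its \emph{margin}, given by a small semidefinite program. If the margin is positive, the method converges linearly to a unique fixed point on every population of clients. If it is negative, the method is \emph{universal}: three strongly convex clients can make the server follow any prescribed smooth vector field, and finding an approximate fixed point takes exponentially many rounds with any server optimizer. FedAvg has positive margin. First-order MAML with $N$ adaptation steps becomes universal at an explicit learning rate, asymptotic to $4/(NL\sqrt{\kappa})$ with $\kappa=L/\mu$, far below the rate $1/L$ allowed on quadratics. Every method that uses $K$ local gradients and reduces the surrogate condition number below $\kappa/(eK)$ is universal as well, so FedAvg is within a constant factor of the best conditioning that is safe beyond quadratics.
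\end{abstract}

\section{Introduction}

Much of federated learning and meta-learning follows one template. A server broadcasts a model, each client (or task) takes a few gradient steps on its own loss, and the server moves along the average of what the clients report. In FedAvg \citep{mcmahan2017} and Reptile \citep{nichol2018}, a client reports the sum of its gradients. In first-order MAML, or FOMAML \citep{finn2017}, it reports only the last one.

\citet{charles2020} placed these algorithms in one family, indexed by a client learning rate $\gamma$ and a vector $\Theta$ of weights on the local gradients. For quadratic losses and $\gamma<1/L$, they showed that every member minimizes a strongly convex surrogate. The members differ in how they trade the conditioning of that surrogate against its accuracy. They asked whether this picture extends to strongly convex losses, whether it covers proximal terms and learning rates that vary within a round, and how $\Theta$ should be chosen.

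Beyond quadratics the averaged update need not be a gradient \citep{charles2022}, so there is no surrogate to study. For FedAvg a contraction argument takes its place \citep{malinovsky2020}, but that argument relies on the particular weights of FedAvg. This leaves three questions about the family as a whole.
\begin{itemize}
\item Which methods converge on every population of strongly convex clients?
\item How badly can the others behave?
\item How much can local computation improve conditioning without giving up convergence?
\end{itemize}
We answer them for every inner loop that combines gradients with fixed coefficients.
\begin{enumerate}
\item We prove a dichotomy governed by one number, the margin. A positive margin gives a unique fixed point and linear convergence (Theorem~\ref{thm:monotone}). A negative margin, however small, lets three clients reproduce any smooth vector field exactly, on a globally attracting disc (Theorem~\ref{thm:universal}). No server optimizer can then find a fixed point efficiently (Theorem~\ref{thm:queries}).
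\item We locate the boundary. We give the exact critical learning rate of FOMAML (Theorem~\ref{thm:fomaml}) and characterize the methods that are safe at all condition numbers (Theorem~\ref{thm:test}). This yields a small correction that makes FOMAML safe.
\item We show that a method whose surrogate is much better conditioned than that of FedAvg must be universal (Theorem~\ref{thm:barrier}). Among all methods with $K$ local gradients, FedAvg alone attains the best worst-case rate (Theorem~\ref{thm:best}).
\item We show that FOMAML can fail on simple tasks. With squared hinge losses it can run any ReLU network with one hidden layer, and computing its fixed points in a box is PPAD-complete (Theorem~\ref{thm:ppad}). It can also diverge when all tasks share a minimizer (Theorem~\ref{thm:diverge}).
\end{enumerate}

\subsection{Related work}

\paragraph{Federated optimization}
That FedAvg converges to a biased point was shown by \citet{malinovsky2020} and \citet{pathak2020}, among others. \citet{charles2021} extended the quadratic surrogate to proximal updates. \citet{wang2026} recently found the exact frontier between bias and conditioning for quadratics, and extended the bias bound to strongly convex losses for proximal maps. \citet{charles2022} asked when the FedAvg update is a gradient, and exhibited cycling for nonconvex clients.

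\paragraph{Meta-learning}
\citet{fallah2020} showed that FOMAML reaches approximate stationarity for the MAML objective, up to an error that does not vanish. \citet{beikmohammadi2026} study the same gap at fixed points in reinforcement learning. These works measure the bias of FOMAML. We ask whether it has a unique fixed point, and whether it reaches one.

\paragraph{Contractivity of numerical schemes}
A client's update is an explicit Runge--Kutta step for its gradient flow. Our positive results adapt the classical contractivity theory of such schemes \citep{burrage1979,dahlquist1979}. In particular, the matrix in Theorem~\ref{thm:test} is a limiting form of the one used by Dahlquist and Jeltsch, and Theorem~\ref{thm:best} parallels their result that Euler's scheme is optimal. The margin is a performance estimation problem in the sense of \citet{ryu2020}. The idea that distinct iterates can be assigned unrelated curvatures appears in \citet{hundsdorfer1981} and \citet{attia2021}. Closest to us, \citet{sanzserna2020} built smooth convex functions on which the explicit midpoint rule, which is one-step FOMAML on a single task, is not contractive.

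\paragraph{Comparisons to our work}
The negative results in the last paragraph show that two trajectories can move apart. That alone does not prevent convergence, and Nesterov's method is an example \citep{attia2021}. Our main contribution is that, once updates are averaged over heterogeneous clients, any failure of monotonicity can be amplified into arbitrary dynamics. Universality theorems of this kind are known for competing species \citep{smale1976} and for learning in games \citep{andrade2021}. We are not aware of one for local update methods.

\paragraph{Notation}
We write $\norm{\cdot}$ for the Euclidean norm and for the operator norm it induces on matrices and higher derivatives. We set $t_+=\max\{t,0\}$.

\section{Preliminaries}

Fix $0<\mu<L$, and let $\kappa=L/\mu$, $\bar\lambda=(L+\mu)/2$ and $\bar r=(L-\mu)/2$. Let $\F_{\mu,L}(\R^d)$ be the class of $\mu$-strongly convex functions with $L$-Lipschitz gradient. Every $f$ in this class satisfies \citep[Theorem 2.1.12]{nesterov2004}
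\begin{equation}\label{eq:sector}
\norm{\nabla f(x)-\nabla f(x')-\bar\lambda(x-x')}\le \bar r\norm{x-x'}.
\end{equation}
A \emph{population} is a distribution of client losses $f\in\F_{\mu,L}(\R^d)$ with $\E\norm{\nabla f(0)}<\infty$. We write $x^*$ for the minimizer of the average loss. Clients use exact gradients and all take part in every round, so none of the failures below is caused by noise.

\subsection{\lu{} algorithms}

A \emph{method} consists of a strictly lower triangular matrix $\Gamma\in\R^{K\times K}$ and weights $\Theta=(\theta_1,\dots,\theta_K)\in\R^K$. On receiving $x$, a client with loss $f$ computes
\begin{equation}\label{eq:inner}
x_k=x-\sum_{j<k}\Gamma_{kj}\nabla f(x_j)\quad(1\le k\le K),\qquad q_f(x)=\sum_{k=1}^K\theta_k\nabla f(x_k).
\end{equation}
The server forms the \emph{server field} $q=\E[q_f]$ and updates $x^{(t+1)}=x^{(t)}-\eta\, q(x^{(t)})$. The fixed points of the method are the zeros of $q$.

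We say that the method has \emph{client learning rate} $\gamma$ if $\Gamma_{kj}=\gamma$ for all $j<k$. With $\Theta\ge0$, this is the \lu{} family of \citet{charles2020}. Some examples follow.
\begin{itemize}
\item FedAvg/Reptile has client learning rate $\gamma$ and $\Theta=(1,\dots,1)$.
\item FOMAML with $K-1$ adaptation steps has client learning rate $\gamma$ and $\Theta=(0,\dots,0,1)$.
\item Local learning rate schedules, local momentum, and FedProx \citep{li2020} with a gradient solver correspond to other choices of $\Gamma$.
\end{itemize}

Given $h\in\R^K$, define scalars $u_k=1-\sum_{j<k}\Gamma_{kj}h_ju_j$ and set $\Phi(h)=\sum_k\theta_kh_ku_k$. The polynomial $\Phi$ is affine in each $h_k$, and $\Phi(0)=0$. When all $h_k$ equal $\lambda$, we write $p_k(\lambda)$ for $u_k$ and $\phi(\lambda)$ for $\Phi(h)$. A quadratic client with Hessian $A$ and minimizer $c$ reports $\phi(A)(x-c)$. If $\phi>0$ on $[\mu,L]$, the method therefore minimizes a surrogate on quadratic populations, with worst-case condition number
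\[
\tilde\kappa=\max_{[\mu,L]}\phi\,\Big/\min_{[\mu,L]}\phi .
\]
We make two assumptions throughout.

\begin{assumption}\label{assm1}
$\theta_K\ne0$, and $\Gamma_{k,k-1}\neq0$ for $2\le k\le K$.
\end{assumption}

\begin{assumption}\label{assm2}
$\phi(\lambda)>0$ for some $\lambda\in(\mu,L)$.
\end{assumption}

The first says that each gradient is used as soon as it is computed. It implies $\deg p_k=k-1$ and $\deg\phi=K$. The second says that the method works on at least one quadratic. Both hold when $0<\gamma<1/L$, $\Theta\ge0$ and $\theta_K>0$.

\subsection{Outline}
Section~\ref{sec:monotone} defines the margin and treats the positive case, and Section~\ref{sec:universal} treats the negative case. Section~\ref{sec:margin} computes the sign of the margin, Section~\ref{sec:theta} turns to the choice of $\Theta$, and Section~\ref{sec:simple} studies FOMAML on simple tasks. Proofs not given in the text are in Appendix~\ref{sec:proofs}.

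\section{\lu{} as a monotone operator}\label{sec:monotone}

Run one client from two starting points, and record the differences between its iterates and between its gradients. The next definition keeps only what \eqref{eq:sector} says about these differences at each step.

\begin{definition}\label{def:margin}
A \emph{configuration} consists of a unit vector $u$ and vectors $g_1,\dots,g_K$ in $\R^{K+1}$ such that
\[
\norm{g_k-\bar\lambda u_k}\le\bar r\norm{u_k}\quad\text{for all }k,\qquad\text{where } u_k=u-\sum_{j<k}\Gamma_{kj}g_j .
\]
Its \emph{value} is $\sum_k\theta_k\inp{u}{g_k}$. The \emph{margin} $m=m(\mu,L)$ of the method is the least value of a configuration. We let $M$ be the largest norm of $\sum_k\theta_kg_k$ over configurations.
\end{definition}

Configurations form a compact set, so both extrema are attained. The value and the squared constraints are linear in the Gram matrix of $u,g_1,\dots,g_K$. Hence $m$ is the value of a semidefinite program of order $K+1$.

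\begin{theorem}\label{thm:monotone}
For every population in every dimension, $q$ is $M$-Lipschitz and
\[
\inp{q(x)-q(x')}{x-x'}\ge m\norm{x-x'}^2 .
\]
If $m>0$, there is a unique fixed point $x^\dagger$, and for $0<\eta\le m/M^2$,
\[
\norm{x^{(t)}-x^\dagger}^2\le(1-\eta m)^t\norm{x^{(0)}-x^\dagger}^2.
\]
\end{theorem}

\begin{proof}
Fix a client and $x\ne x'$. Divide $x-x'$ and the differences $\nabla f(x_k)-\nabla f(x_k')$ by $\norm{x-x'}$. The resulting vectors span at most $K+1$ dimensions, and by \eqref{eq:sector} they form a configuration. This proves both bounds for $q_f$, and averaging proves them for $q$. The squared Lipschitz constant of the server update is then at most $1-2\eta m+\eta^2M^2\le1-\eta m$, and the contraction principle applies.
\end{proof}

The margin also controls accuracy.

\begin{corollary}\label{cor:bias}
Suppose the method has client learning rate $0<\gamma\le1/L$, weights $\Theta\ge0$ and margin $m>0$. Then
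\[
\norm{x^\dagger-x^*}\le\frac{\gamma L\sum_k(k-1)\theta_k}{m}\;\E\norm{\nabla f(x^*)}.
\]
\end{corollary}

So when $m>0$, the quadratic picture survives, with $m$ in the role of the strong convexity of the surrogate. When $m=0$, every server field is still monotone. Definition~\ref{def:margin} ignores all relations between different steps, and one might expect it to be pessimistic. We show next that it is not.

\section{Methods with negative margin are universal}\label{sec:universal}

In a heterogeneous population, a client can travel a long way during its local steps while the server stays in place. Its position then serves as a clock, and its loss can have a different Hessian at each step.

\begin{lemma}\label{lem:clock}
Let $\mu\le\mu'<a<L'\le L$, where $p_1(a),\dots,p_K(a)$ are distinct. There is $C_0$, depending only on $\Gamma,\mu',a,L'$, with the following property. Let $H_1,\dots,H_K$ be symmetric $D\times D$ matrices with spectra in $[\mu',L']$. Let $\rho>0$, $S=C_0\rho$ and $\xi_k=(S-Sp_k(a),0)\in\R\times\R^D$. Then the closed balls $B_k$ of radius $\rho$ around the $\xi_k$ are disjoint, and some $f\in\F_{\mu',L'}(\R\times\R^D)$ satisfies
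\[
\nabla f(s,z)=\big(a(s-S),\,H_kz\big)\quad\text{on }B_k,\qquad 1\le k\le K.
\]
\end{lemma}

Started at $0$, this client visits $\xi_1,\dots,\xi_K$. For any starting point $(s,z)$ such that $x_k\in B_k$ for all $k$, equation \eqref{eq:inner} gives
\begin{equation}\label{eq:affine}
q_f(s,z)=\big(\phi(a)(s-S),\,Jz\big),\qquad J=\sum_k\theta_kH_kX_k,\quad X_k=I-\sum_{j<k}\Gamma_{kj}H_jX_j .
\end{equation}
A mirror image of the client cancels the constant term. The server is then at rest at the origin, but still sees $K$ unrelated Hessians.

We can now state the main result. We split points as $x=(y,v)$ with $y\in\R^n$, and let $q_\perp$ denote the $v$-component of $q$.

\begin{theorem}[Universality]\label{thm:universal}
Suppose $m<0$. There is a constant $C$, depending only on $\Gamma,\Theta,\mu,L$, for which the following holds. Let $V:\R^n\to\R^n$ be a $C^2$ vector field with $V(y)=y$ for $\norm y\ge1$. Let $\Lambda\ge1$ bound the norms of $V(y)-y$ and of its first two derivatives. Then there are a population of three clients in $\F_{\mu,L}(\R^{(K+2)n+1})$, whose minimizers have norm at most $C\Lambda$, and numbers $\alpha\ge1/(C\Lambda)$ and $2\le R\le C\Lambda$, such that
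\begin{enumerate}
\item $q(y,0)=(\alpha V(y),0)$ for $\norm y\le R$;
\item $\inp{q_\perp(x)}{v}\ge\norm v^2/C$ for $\norm x\le R$;
\item $\inp{q(x)}{x}\ge\alpha\norm x^2/2$ for $\norm x\ge R/2$.
\end{enumerate}
\end{theorem}

The condition on $V$ outside the unit ball is a normalization, since any smooth field on a smaller closed ball extends to such a $V$. Properties 2 and 3 ensure that $V$ governs the method from every initialization.

\begin{corollary}\label{cor:global}
For this population, the fixed points of the method are exactly the points $(y,0)$ with $V(y)=0$. For all small enough $\eta$, every trajectory enters the ball of radius $R$ and stays there, and $v^{(t)}\to0$ geometrically. The disc $\{v=0,\ \norm y\le R\}$ is invariant, and on it the method is the Euler scheme
\[
y^{(t+1)}=y^{(t)}-\eta\alpha V(y^{(t)}).
\]
\end{corollary}

The method can thus have any number of attracting fixed points, or integrate the Lorenz equations. Reducing the server learning rate only makes it follow the same flow more accurately.

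The construction has two parts. First, two mirrored clients attain the negative margin, and a quadratic client almost cancels them. Because the margin is the worst case, the resulting field is monotone everywhere, although it nearly vanishes on the disc. Second, a small perturbation writes $V(y)-y$ into spare coordinates at the first local step, and reads it back at the last. Both operations are gradients, but their composition need not be.

Universality also rules out a remedy on the server.

\begin{theorem}\label{thm:queries}
There is an absolute constant $b$ such that the following holds whenever $m<0$ and $n$ is large enough. Consider a randomized algorithm that, for every population of three clients in $\F_{\mu,L}(\R^{(K+2)n+1})$ with minimizers in the unit ball, finds with probability at least $2/3$ a point with $\norm{q(x)}\le n^{-b}$. In the worst case it evaluates client gradients at $2^{\Omega(n)}$ points.
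\end{theorem}

A round evaluates $3K$ gradients, so the bound applies to the number of rounds of any server optimizer. When $m>0$, Theorem~\ref{thm:monotone} solves the same problem in $O(\log n)$ rounds. The average loss is easy to minimize in both cases, so the difficulty comes from the method.

\begin{center}
\textbf{On strongly convex clients, a local update method is either\\ always monotone or capable of arbitrary dynamics.}
\end{center}

\paragraph{The role of heterogeneity}
Replacing each $f$ by $f(\tau x)/\tau^2$ preserves the class and replaces $q$ by $q(\tau x)/\tau$. Any positive spread of the client minimizers therefore suffices. The region in which $V$ is arbitrary shrinks in proportion. We have not optimized $C$, and this region may be much smaller than the spread.

\section{Margin properties}\label{sec:margin}

We now determine the side on which specific methods fall. For FedAvg, the usual contraction argument shows that the margin equals the strong convexity of the quadratic surrogate.

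\begin{lemma}\label{lem:fedavg}
Suppose the client learning rate satisfies $0<\gamma\le2/(L+\mu)$ and $\theta_1\ge\dots\ge\theta_K>0$. Then $m=\phi(\mu)>0$. For FedAvg/Reptile, $m=(1-(1-\gamma\mu)^K)/\gamma$.
\end{lemma}

FOMAML has a threshold that quadratics do not reveal.

\begin{theorem}\label{thm:fomaml}
Consider FOMAML with $K\ge2$ and $0<\gamma<1/L$. Define
\[
\gamma^*=\frac{2\sigma}{L-\mu+(L+\mu)\sigma},\qquad \sigma=\sin\left(\frac{2\arctan(\kappa^{-1/2})}{K-1}\right).
\]
The margin is positive if $\gamma<\gamma^*$, zero if $\gamma=\gamma^*$, and negative if $\gamma>\gamma^*$.
\end{theorem}

We always have $\gamma^*<1/L$. As $\kappa\to\infty$,
\[
\gamma^*\sim\frac{4}{(K-1)L\sqrt\kappa}.
\]
For example, with $\kappa=100$ and five adaptation steps, FOMAML is already universal at $\gamma=0.08/L$.

Since $\mu$ is rarely known, it is useful to identify the methods that are safe for all $\mu$.

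\begin{theorem}\label{thm:test}
Fix $L$ and a method with $\phi(L)>0$. Let $D=\operatorname{diag}(\Theta)$ and
\[
T=\frac2L D+D\Gamma+\Gamma^\top D .
\]
If $T\succeq0$, then $m(\mu,L)>0$ for all $\mu\in(0,L)$. Otherwise $m(\mu,L)<0$ for all small enough $\mu$.
\end{theorem}

\begin{corollary}\label{cor:fix}
Let the client learning rate satisfy $0<\gamma<1/L$, and let $\Theta=(\epsilon,\dots,\epsilon,1)$ with $K\ge2$ and $\epsilon\ge0$. The margin is positive for all $\mu\in(0,L)$ if and only if
\[
\epsilon\ge\frac{(K-1)\gamma^2L^2}{4+2(K-2)\gamma L}.
\]
\end{corollary}

FOMAML is thus repaired by giving its earlier gradients a total weight of at most $((K-1)\gamma L)^2/4$. This needs no extra computation. It also leaves unchanged the expansion of the update to first order in $\gamma$, which is the part that \citet{nichol2018} use to explain why FOMAML learns to adapt.

\section{The limits of implicit regularization}\label{sec:theta}

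\citet{charles2020} attribute the benefit of local steps to the reduction of $\tilde\kappa$. FedAvg with $\gamma=1/L$ has $\tilde\kappa\le1+\kappa/K$. On quadratics one can do much better. Signed weights realize any polynomial $\phi$ of degree $K$ with $\phi(0)=0$, and Chebyshev polynomials give $\tilde\kappa\le1+\kappa/K^2$. Such gains are incompatible with convergence beyond quadratics.

\begin{theorem}\label{thm:barrier}
If $\phi>0$ on $[\mu,L]$ and $\tilde\kappa<\kappa/(eK)$, then $m<0$.
\end{theorem}

In particular, every implementation of the Chebyshev choice is universal when $6\le K\le\kappa/6$. The same holds for any form of local momentum that improves on FedAvg by more than a constant factor on quadratics. We can also identify the fastest method exactly.

\begin{theorem}\label{thm:best}
Let $\gamma_0=2/(L+\mu)$ and $\nu_K=\big(\frac{\kappa-1}{\kappa+1}\big)^K$. If $\Gamma_{kj}=\eta\theta_k=\gamma_0$ for all $k$ and all $j<k$, the server update is a $\nu_K$-contraction on every population. For any other method and server learning rate, there are two clients in $\F_{\mu,L}(\R^2)$ and a number $\beta$ with $|\beta|>\nu_K$ such that the server update maps $(0,y)$ to $(0,\beta y)$ for all $|y|\le1$.
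\end{theorem}

\begin{center}
\textbf{With a gradient step on the server, no choice of weights, local schedule\\ or local momentum improves on the worst-case rate of FedAvg.}
\end{center}

Both theorems concern convergence to the method's own fixed point. Other choices can still be preferable for their smaller bias.

\section{FOMAML on simple tasks}\label{sec:simple}

The losses in Theorem~\ref{thm:universal} are built for the purpose. For FOMAML, piecewise quadratic linear models suffice, at the cost of a constant factor in the threshold. A \emph{hinge task} is a function
\[
f(x)=\frac\mu2\norm x^2+\sum_jc_j\big(\inp{a_j}{x}+b_j\big)_+^2
\]
with rational data and $c_j>0$. For the complexity statement we keep the server in the box $\mathcal X=[-1,1]^d$ by projection. A \emph{$\delta$-fixed point} is a point $x\in\mathcal X$ with $\inp{q(x)}{x-x'}\le\delta$ for all $x'\in\mathcal X$. For $\delta=0$ these are the fixed points of the projected update.

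\begin{theorem}\label{thm:ppad}
Consider FOMAML with fixed $K\ge2$ and fixed rational $\mu,L,\gamma$ such that
\[
\kappa\ge400,\qquad \frac{50}{(K-1)L\sqrt\kappa}\le\gamma<\frac1L .
\]
\begin{enumerate}
\item There is $c>0$ with the following property. Given a network $V(y)=\sum_jo_j(\inp{i_j}{y}+b_j)_+$ on $\R^n$ with rational weights, one can construct in polynomial time a number $\alpha>0$ and a population of three hinge tasks in $\F_{\mu,L}(\R^{2n+1})$ such that, on $\mathcal X$,
\[
q(y,0)=(\alpha V(y),0),\qquad\inp{q_\perp(y,v)}{v}\ge c\norm v^2 .
\]
\item Given three such tasks, their weights and $\delta>0$, finding a $\delta$-fixed point is PPAD-complete.
\end{enumerate}
\end{theorem}

On quadratics with a common minimizer, FOMAML with $\gamma<1/L$ converges to that minimizer for every $K$ and small $\eta$. Our last result shows that this fails too, and that the failure need not be confined to a small region.

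\begin{theorem}\label{thm:diverge}
Let $0<\gamma<1/L$. For every large enough $K$ there are $c>0$ and a finite population in $\F_{\mu,L}(\R^2)$, all of whose members are minimized at $0$, on which FOMAML satisfies $\inp{q(x)}{x}\le-c\norm x^2$ for all $x$. Hence $\norm{x^{(t)}}\ge(1+\eta c)^t\norm{x^{(0)}}$ for every $\eta>0$.
\end{theorem}

\section{Open questions}

Our results are worst-case statements, and they do not say how often a negative margin matters in practice. The constructions need the Hessian to change along a local trajectory. It would be useful to know how the boundary moves under a joint bound on third derivatives and heterogeneity, and how large the region of arbitrary dynamics can be.

Populations with a common minimizer have a boundary of their own. Theorem~\ref{thm:diverge} shows that FOMAML eventually crosses it, but not where.

Finally, we have treated inner loops with fixed coefficients and no memory between rounds. We do not know whether adaptive client optimizers or control variates obey a similar dichotomy, or whether they can avoid the barrier of Theorem~\ref{thm:barrier}.

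\appendix

\section{Proof of results}\label{sec:proofs}

\subsection{Results from Section \ref{sec:monotone}}

\subsubsection{Corollary \ref{cor:bias}}

\begin{proof}
Start a client at $x^*$. The map $x\mapsto x-\gamma\nabla f(x)$ is nonexpansive, so the lengths of the local steps do not increase. Hence
\[
\norm{\nabla f(x_k)-\nabla f(x^*)}\le\gamma L(k-1)\norm{\nabla f(x^*)}.
\]
Since $\E\nabla f(x^*)=0$, we get $\norm{q(x^*)}\le\gamma L\sum_k(k-1)\theta_k\,\E\norm{\nabla f(x^*)}$. Theorem~\ref{thm:monotone} gives $m\norm{x^\dagger-x^*}\le\norm{q(x^*)}$.
\end{proof}

\subsection{Results from Section \ref{sec:universal}}

We use the smooth convex interpolation theorem \citep{taylor2017,azagra2017}. We include a proof of the form we need.

\begin{lemma}\label{lem:interp}
Let $Z\subset\R^d$ be compact, let $h:Z\to\R$ and $G:Z\to\R^d$ be continuous, and let $\ell>0$. Suppose that for all $x,x'\in Z$,
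\begin{equation}\label{eq:interp}
h(x)-h(x')-\inp{G(x')}{x-x'}-\frac{\norm{G(x)-G(x')}^2}{2\ell}\ge0 .
\end{equation}
Then some convex function on $\R^d$ has an $\ell$-Lipschitz gradient that equals $G$ on $Z$.
\end{lemma}

\begin{proof}
The function $\psi(g)=\max_{x\in Z}\{\inp xg-h(x)+\norm{g-G(x)}^2/(2\ell)\}$ is finite and $\ell^{-1}$-strongly convex. Its conjugate $\psi^*$ therefore has an $\ell$-Lipschitz gradient. By \eqref{eq:interp}, the maximum at $g=G(x')$ is attained by $x=x'$, and the gradient of that term there is $x'$. Thus $x'\in\partial\psi(G(x'))$, which means $\nabla\psi^*(x')=G(x')$.
\end{proof}

\subsubsection{Lemma \ref{lem:clock}}

\begin{proof}
Points in different balls are at distance at least $(C_0\min_{j\ne k}|p_j(a)-p_k(a)|-2)\rho$, so the balls are disjoint for large $C_0$. Let $\ell=L'-\mu'$. For $x=(s,z)\in B_k$, define
\[
h(x)=\frac a2\norm{x-(S,0)}^2-\frac{\mu'}2\norm x^2+\frac12\inp{z}{(H_k-aI)z},\qquad G=\nabla h .
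\]
On each ball, $h$ is a quadratic with Hessian between $0$ and $\ell I$. So \eqref{eq:interp} holds for two points of the same ball.

The last term of $h$ has absolute value at most $\ell\rho^2/2$, and its gradient has norm at most $\ell\rho$. For points of different balls at distance $\Delta$, the left side of \eqref{eq:interp} is therefore at least
\[
\frac{a-\mu'}2\Delta^2-\ell\rho^2-\ell\rho\Delta-\frac{((a-\mu')\Delta+2\ell\rho)^2}{2\ell}
\ \ge\ \frac{(a-\mu')(L'-a)}{2\ell}\Delta^2-3\ell\rho\Delta-3\ell\rho^2 .
\]
This is positive when $C_0$ is large. Apply Lemma~\ref{lem:interp} and add $\mu'\norm x^2/2$.
\end{proof}

\subsubsection{Theorem \ref{thm:universal}}

\begin{proof}
Throughout, $c$, $C$ and their subscripted versions are positive constants that depend only on $\Gamma,\Theta,\mu,L$. They do not depend on $n,V,\Lambda$, or on the parameters $\epsilon,R,\rho$ chosen below. If $K=1$, Assumption~\ref{assm2} gives $m=\theta_1\mu>0$. So $K\ge2$.

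\emph{Step 1: extremal Hessians.}
The constraint $\norm{g_k-\bar\lambda u_k}\le\bar r\norm{u_k}$ holds if and only if $g_k=(\bar\lambda I+\bar rU_k)u_k$ for a symmetric $U_k$ with $\norm{U_k}\le1$. Indeed, a multiple of a reflection maps $u_k$ to any vector that is no longer than $u_k$. For fixed $u$ and $U_k$, the value of the configuration is continuous in $\bar r$. By decreasing $\bar r$ slightly, we obtain $\mu<\mu'<L'<L$ such that $m':=m(\mu',L')<0$ and $\phi$ is positive somewhere in $(\mu',L')$.

Take a configuration that attains $m'$, and rotate it so that $u$ is the first basis vector. It yields symmetric matrices $H_k$ of order $K+1$, with spectra in $[\mu',L']$, for which the matrix $J$ in \eqref{eq:affine} has $J_{11}=m'$.

For $2\le k\le K$, define the polynomials
\[
e_k(\lambda)=-\Gamma_{k1}-\lambda\sum_{1<j<k}\Gamma_{kj}e_j(\lambda).
\]
By Assumption~\ref{assm1}, $e_k$ is nonzero of degree $k-2$, the $p_k$ are distinct polynomials, and $\phi$ is not constant. We can therefore choose $a_0,a\in(\mu',L')$ such that $0<\phi(a_0)<\phi(a)$, the $p_k(a)$ are distinct, and $e_K(a)\ne0$.

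\emph{Step 2: the clients.}
We use coordinates $x=(s,z,w)\in\R\times(\R^{K+1}\otimes\R^n)\times\R^n$. Let $y\in\R^n$ be the first block of $z$, and let $v$ collect all other coordinates of $x$. Let $\iota(y,v)=(y,-v)$. Apply Lemma~\ref{lem:clock} to the matrices $(H_k\otimes I_n)\oplus aI_n$, with a radius $\rho$ to be chosen. Call the resulting function $f$, and let $\hat H_k$ be its Hessian on $B_k$.

Let $C_1=2+\norm{X_K}+|e_K(a)|$. Let $\chi$ be a smooth radial function that equals $1$ on the ball of radius $C_1$ and is supported in the open ball of radius $2C_1$. Its first two derivatives can be bounded independently of the dimension. Put $W(y)=V(y)-y$, let $\varsigma$ be the sign of $\theta_Ke_K(a)$, and define
\begin{equation}\label{eq:Psi}
\Psi(x)=\chi(x-\xi_1)\,\frac{\inp{W(y)}{w}}{\Lambda}+\varsigma\,\chi(x-\xi_K)\,\inp{y}{w}.
\end{equation}
Here $\xi_1=0$, and $\xi_K$ has only an $s$-component. Hence $\norm{\nabla\Psi}\le C$ and $\norm{\nabla^2\Psi}\le C$ everywhere. For $0<\epsilon\le1$, the three clients are
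\[
f_+=f+\epsilon\Psi,\qquad f_-=f_+\circ\iota,\qquad f_0(x)=\frac{a_0}2\norm y^2+\frac a2\norm v^2 .
\]
They lie in $\F_{\mu,L}$ when $\epsilon\le c$. We give them the weights $p/2$, $p/2$ and $1-p$, where
\[
\alpha_0=\frac{\epsilon^2|\theta_Ke_K(a)|}{\Lambda},\qquad p=\frac{\phi(a_0)}{\phi(a_0)-m'+\alpha_0},\qquad\alpha=p\alpha_0 .
\]
Both $p$ and $1-p$ are at least $c$, and
\begin{equation}\label{eq:balance}
pm'+(1-p)\phi(a_0)=\alpha .
\end{equation}
Let $q^0$ be the server field with the same weights and with $f$ in place of $f_+$. Since $q_{g\circ\iota}=\iota\circ q_g\circ\iota$ for every loss $g$, both $q$ and $q^0$ commute with $\iota$.

\emph{Step 3: global estimates.}
By \eqref{eq:affine} and symmetry, $q^0(0)=0$. Apply Theorem~\ref{thm:monotone} to $f$ and $f\circ\iota$ in the class $\F_{\mu',L'}$. Together with \eqref{eq:balance}, this gives for all $x$
\begin{equation}\label{eq:base}
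\inp{q^0(x)}{x}\ge pm'\norm x^2+(1-p)\big(\phi(a_0)\norm y^2+\phi(a)\norm v^2\big)\ge\alpha\norm x^2+c_1\norm v^2 .
\end{equation}
Let $x_k$ and $x_k^+$ be the iterates of $f$ and $f_+$ started at $x$, and set $d_k=\nabla f_+(x_k^+)-\nabla f(x_k)$. Then $\norm{d_k}\le L\sum_{j<k}|\Gamma_{kj}|\norm{d_j}+C\epsilon$. By induction,
\begin{equation}\label{eq:bounded}
\norm{q(x)-q^0(x)}\le C_2\epsilon\quad\text{for all }x.
\end{equation}
Set $R=\max\{2,4C_2\epsilon/\alpha\}$. Property 3 follows from \eqref{eq:base} and \eqref{eq:bounded}.

\emph{Step 4: estimates for $\norm x\le R$.}
The iterates of $f$ started at $0$ are the $\xi_k$. The same induction shows that $x_k$ and $x_k^+$ are $C$-Lipschitz functions of $x$, and that they lie within $C_3R$ of $\xi_k$ when $\norm x\le R$. Choose $\rho=\max\{C_3R,2C_1\}$. Then $x_k,x_k^+\in B_k$, and the two terms of $\Psi$ are supported in $B_1$ and $B_K$ respectively.

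By \eqref{eq:affine}, $q^0$ is linear on the ball $\norm x\le R$. As it commutes with $\iota$, it is block diagonal with respect to $(y,v)$. Its $y$-block is $\alpha I$ by \eqref{eq:balance}, and \eqref{eq:base} gives $\inp{q^0_\perp(x)}{v}\ge c_1\norm v^2$.

Since $\nabla f$ is affine on $B_k$,
\begin{equation}\label{eq:d}
d_k=-\hat H_k\sum_{j<k}\Gamma_{kj}d_j+\epsilon\nabla\Psi(x_k^+).
\end{equation}
By induction each $d_k$ is $C\epsilon$-Lipschitz on the ball, and so is $q-q^0$. The $v$-component of $q-q^0$ vanishes at $v=0$ by symmetry. Therefore
\[
\inp{q_\perp(x)}{v}\ge(c_1-C\epsilon)\norm v^2 .
\]
We now fix $\epsilon$ to be a small enough constant. This proves Property 2, and also $\alpha\ge c/\Lambda$ and $R,\rho,S\le C\Lambda$. The minimizers of $f_\pm$ have norm at most $\norm{\nabla f_+(0)}/\mu\le C\Lambda$.

\emph{Step 5: the field on the disc.}
Let $x=(y,0)$ with $\norm y\le R$. At this point $w=0$, and $\chi(x)=1$ whenever $W(y)\neq0$. So $d_1$ has only a $w$-component, equal to $\epsilon W(y)/\Lambda$. The function $\Psi$ vanishes on $B_2,\dots,B_{K-1}$, and $\hat H_k$ acts on the $w$-block as $aI$. By \eqref{eq:d}, the vectors $d_1,\dots,d_{K-1}$ have only $w$-components, and the $w$-component of $x_k^+$ is
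\[
w_k=\epsilon\, e_k(a)W(y)/\Lambda\qquad(2\le k\le K).
\]
The $y$-component of $q_{f_+}(x)-q_f(x)$ is thus $\theta_K\epsilon\nabla_y\Psi(x_K^+)$.

If $\norm y\le1$, then $\norm{x_K^+-\xi_K}<C_1$, so $\nabla_y\Psi(x_K^+)=\varsigma w_K$. If $\norm y>1$, then $w_K=0$ and both sides of this identity vanish. In either case the $y$-component equals $\alpha_0W(y)$. The mirrored client contributes the same $y$-component, and the $v$-components cancel. Hence
\[
q(y,0)=(\alpha y+p\alpha_0W(y),\,0)=(\alpha V(y),\,0),
\]
which is Property 1.
\end{proof}

\subsubsection{Corollary \ref{cor:global}}

\begin{proof}
Suppose $\norm{q(x)}\le\delta<\alpha R/4$. Property 3 gives $\norm x<R/2$, and Property 2 gives $\norm v\le C\delta$. Since $q$ is $M$-Lipschitz, Property 1 gives
\begin{equation}\label{eq:approx}
\norm{V(y)}\le(1+MC)\,\delta/\alpha .
\end{equation}
The case $\delta=0$, with Property 1 for the converse, identifies the fixed points.

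For $\norm x\ge R/2\geq1$ we have $\norm{q(x)}\le(\norm{q(0)}+M)\norm x$. By Property 3, a step with small $\eta$ shrinks the norm of such a point by a fixed factor. It also maps the ball of radius $R/2$ into the ball of radius $R$. So the latter ball is invariant, and every trajectory enters it. Inside it, $\norm{q_\perp(x)}\le M\norm v$, and hence
\[
\norm{v-\eta q_\perp(x)}^2\le(1-2\eta/C+\eta^2M^2)\norm v^2 .
\]
The last claim is Property 1.
\end{proof}

\subsubsection{Theorem \ref{thm:queries}}

We use the following result, which extends the deterministic bound of \citet{hirsch1989}.

\begin{lemma}[\citealp{babichenko2016}]\label{lem:brouwer}
There are absolute constants $\lambda_0\ge1$ and $\epsilon_0\in(0,1)$ with the following property. Suppose a randomized algorithm finds, with probability at least $2/3$, a point with $\norm{F(t)-t}_\infty\le\epsilon_0$ for every $F:[0,1]^n\to[0,1]^n$ that is $\lambda_0$-Lipschitz in the $\ell_\infty$ norm. Then it makes $2^{\Omega(n)}$ evaluations of $F$ in the worst case.
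\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:queries}]
We first smooth $F$ using the standard family of $n+1$ shifted grids. Let $\Pi$ be the projection onto $[0,1]^n$, and let $h=\epsilon_0/(2\lambda_0)$. Let $\beta:\R\to[0,1]$ be smooth and $1$-periodic, equal to $0$ near the integers and to $1$ at distance at least $1/(2n+2)$ from them, with $|\beta'|=O(n)$ and $|\beta''|=O(n^2)$. For $0\le j\le n$, let $c_j(t)$ be the center of the cell containing $t$ in the grid $h(\mathbb Z+\frac j{n+1})^n$. Define
\[
\omega_j(t)=\prod_{i=1}^n\beta\Big(\frac{t_i}h-\frac j{n+1}\Big),\qquad
\tilde F(t)=\frac{\sum_j\omega_j(t)F(\Pi c_j(t))}{\sum_j\omega_j(t)} .
\]
For each $i$, the $i$-th factor differs from $1$ for at most one $j$. So some $\omega_j(t)$ equals $1$. Also, $\omega_j$ vanishes near the boundaries of the cells of its grid. Hence $\tilde F:\R^n\to[0,1]^n$ is smooth, its first two derivatives are bounded by $n^{O(1)}$, and $\norm{\tilde F(t)-F(\Pi t)}_\infty\le\epsilon_0/2$. Its value and derivative at any point are determined by $n+1$ values of $F$.

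Let $N=4\sqrt n$. Let $\chi_1$ be a smooth radial cutoff with values in $[0,1]$, equal to $1$ for $\norm y\le1/2$ and to $0$ for $\norm y\ge1$. Apply Theorem~\ref{thm:universal} to
\[
V(y)=y-\chi_1(y)\tilde F(Ny)/N,
\]
with a bound $\Lambda=n^{O(1)}$ that does not depend on $F$. The population depends on $F$ only through \eqref{eq:Psi}. So any client gradient, at any point, can be computed from $n+1$ values of $F$.

Suppose $\norm{V(y)}\le\epsilon_0/(2N)$. Since $\norm{\tilde F}/N\le1/4$, we have $\norm y<1/2$. Then $t=Ny$ satisfies $\norm{t-\tilde F(t)}_\infty\le\epsilon_0/2$. Projection onto the cube does not increase this distance, so $\norm{\Pi t-F(\Pi t)}_\infty\le\epsilon_0$.

Finally, rescale the clients by $\tau=C\Lambda$, which brings their minimizers into the unit ball. By \eqref{eq:approx}, for a large enough absolute constant $b$ and all large $n$, any point where the rescaled field has norm at most $n^{-b}$ yields such a $y$. Lemma~\ref{lem:brouwer} completes the proof.
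\end{proof}

\subsection{Results from Section \ref{sec:margin}}

\subsubsection{Lemma \ref{lem:fedavg}}

\begin{proof}
In a configuration, $u_{k+1}=u_k-\gamma g_k$, and we use this formula to define $u_{K+1}$. Since $\gamma\bar\lambda\le1$,
\[
\norm{u_{k+1}}\le(1-\gamma\bar\lambda+\gamma\bar r)\norm{u_k}=(1-\gamma\mu)\norm{u_k}.
\]
Thus $\gamma\sum_{j\le k}\inp u{g_j}=1-\inp u{u_{k+1}}\ge1-(1-\gamma\mu)^k$. Equality holds for all $k$ when $g_j=\mu u_j$ for all $j$. Multiply by $\theta_k-\theta_{k+1}\ge0$, where $\theta_{K+1}=0$, and sum over $k$.
\end{proof}

\subsubsection{Theorem \ref{thm:fomaml}}

\begin{proof}
We add angles, as in the study of operator products by \citet{gustafson1968}. For $k<K$, the constraint on $g_k$ says that $u_{k+1}$ lies in the ball with center $(1-\gamma\bar\lambda)u_k$ and radius $\gamma\bar r\norm{u_k}$. Since $\gamma L<1$, this ball does not contain the origin. The angle between $u_k$ and $u_{k+1}$ ranges over exactly $[0,\vartheta]$, where
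\[
\vartheta=\arcsin\frac{\gamma\bar r}{1-\gamma\bar\lambda}.
\]
Likewise $g_K\neq0$, and its angle with $u_K$ ranges from $0$ to $\arcsin(\bar r/\bar\lambda)=\pi/2-\omega$, where $\omega=2\arctan(\kappa^{-1/2})$.

By the triangle inequality for angles, the angle between $u$ and $g_K$ is at most $(K-1)\vartheta+\pi/2-\omega$. Every angle in $[0,\pi]$ up to this bound is attained, by turning in one direction within a plane. The value of a configuration is $\inp u{g_K}$, so $m$ has the sign of $\omega-(K-1)\vartheta$. The angle $\vartheta$ increases strictly with $\gamma$, and equals $\omega/(K-1)$ at $\gamma=\sigma/(\bar r+\bar\lambda\sigma)=\gamma^*$.
\end{proof}

\subsubsection{Theorem \ref{thm:test}}

\begin{proof}
Substituting $u=u_k+\sum_{j<k}\Gamma_{kj}g_j$ gives
\begin{equation}\label{eq:identity}
\sum_k\theta_k\inp u{g_k}=\frac1L\sum_k\theta_k\inp{g_k}{Lu_k-g_k}+\frac12\sum_{j,k}T_{jk}\inp{g_j}{g_k}.
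\end{equation}
Let $r_k=Lu_k-g_k$. The $k$-th constraint is equivalent to $\inp{g_k-\mu u_k}{r_k}\ge0$, that is, to $(L-\mu)\inp{u_k}{r_k}\ge\norm{r_k}^2$. It implies
\[
\inp{g_k}{r_k}\ge\mu\inp{u_k}{r_k}\ge\frac{\mu}{L-\mu}\norm{r_k}^2 .
\]

Suppose $T\succeq0$. Its diagonal shows that $\Theta\ge0$, so $\theta_K>0$. If $\theta_k>0$ and $k\ge2$, then $T_{k,k-1}=\theta_k\Gamma_{k,k-1}\ne0$, which forces $\theta_{k-1}>0$. So all weights are positive, and \eqref{eq:identity} is positive unless every $r_k$ is zero. In that case the value is $\phi(L)>0$. Hence $m>0$.

Suppose $T\not\succeq0$. Choose vectors $g_k$ that make the last sum in \eqref{eq:identity} negative. After a small perturbation they are linearly independent. For any $\delta>0$, we can then solve the $K$ linear equations $\inp{g_k}{r_k}=\delta$ for $u$. For small $\delta$ the right side of \eqref{eq:identity} is negative. So $u\ne0$, and we may divide all vectors by $\norm u$. The constraints hold strictly at $\mu=0$, and hence for all small $\mu$.
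\end{proof}

\subsubsection{Corollary \ref{cor:fix}}

\begin{proof}
We have $\phi(L)>0$, so Theorem~\ref{thm:test} applies. Let $t=\gamma L$. For $g\in\R^K$ and $G=\sum_{k<K}g_k$,
\[
\frac L2\,g^\top Tg=\epsilon\Big(\big(1-\tfrac t2\big)\sum_{k<K}g_k^2+\tfrac t2G^2\Big)+g_K^2+t\,g_KG .
\]
For fixed $G$, the minimum is attained at $g_k=G/(K-1)$ for $k<K$ and $g_K=-tG/2$. It equals
\[
\Big(\epsilon\,\frac{2+(K-2)t}{2(K-1)}-\frac{t^2}4\Big)G^2 ,
\]
which is nonnegative for all $G$ exactly under the stated condition.
\end{proof}

\subsection{Results from Section \ref{sec:theta}}

For $h\in\{\mu,L\}^K$, let $|h|$ be the number of entries equal to $L$. Any polynomial $P$ that is affine in each of its $K$ variables satisfies, for all real $\lambda$,
\begin{equation}\label{eq:vertices}
P(\lambda,\dots,\lambda)=\sum_{h\in\{\mu,L\}^K}P(h)\Big(\frac{\lambda-\mu}{L-\mu}\Big)^{|h|}\Big(\frac{L-\lambda}{L-\mu}\Big)^{K-|h|}.
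\end{equation}

\subsubsection{Theorem \ref{thm:barrier}}

\begin{proof}
We assume $m\ge0$ and show that $\tilde\kappa\ge\kappa/(eK)$. This is trivial if $K>\kappa$, so let $K\le\kappa$. For $h\in\{\mu,L\}^K$, the number $\Phi(h)$ is the value of the configuration with $g_k=h_ku_k$. So $\Phi(h)\ge0$. With $z=(\lambda-\mu)/(L-\lambda)$, equation \eqref{eq:vertices} becomes
\[
\phi(\lambda)=\frac{Q(z)}{(1+z)^K},\qquad Q(z)=\sum_h\Phi(h)z^{|h|},
\]
where $Q$ has nonnegative coefficients. Since $\phi(0)=0$, we have $Q(-1/\kappa)=0$. The odd and even parts of $Q$ therefore satisfy
\[
Q_{\rm odd}(1/\kappa)=Q_{\rm even}(1/\kappa)\ge Q(0)=\phi(\mu).
\]
The function $Q_{\rm odd}(z)/z$ is nondecreasing for $z>0$, so $Q(1/K)\ge(\kappa/K)\phi(\mu)$. The value $z=1/K$ corresponds to some $\lambda\in(\mu,L)$, and $(1+1/K)^K\le e$. At this point $\phi(\lambda)\ge\kappa\phi(\mu)/(eK)$.
\end{proof}

\subsubsection{Theorem \ref{thm:best}}

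\begin{proof}
In the first case, the server update is an average of $K$-fold compositions of gradient steps. By \eqref{eq:sector}, each step contracts by the factor $(\kappa-1)/(\kappa+1)$.

For the second claim, let $P=1-\eta\Phi$, so that $P(0)=1$. At $\lambda=0$, the coefficient of $P(h)$ in \eqref{eq:vertices} has sign $(-1)^{|h|}$, and the absolute values of these coefficients sum to $1/\nu_K$. If $|P(h)|\le\nu_K$ at all vertices, it follows that $P(h)=(-1)^{|h|}\nu_K$ at all vertices. Then $P(h)=\prod_k(1-\gamma_0h_k)$ identically. The coefficient of $h_k$ in $P$ is $-\eta\theta_k$, and that of $h_jh_k$ for $j<k$ is $\eta\theta_k\Gamma_{kj}$. Comparing coefficients puts us in the first case.

Otherwise some vertex $h$ has $|P(h)|>\nu_K$. Apply Lemma~\ref{lem:clock} with $(\mu',L')=(\mu,L)$, $D=1$, $H_k=h_k$, any admissible $a$ and a large $\rho$. By \eqref{eq:affine}, the equally weighted clients $f(s,y)$ and $f(-s,y)$ have $q(0,y)=(0,\Phi(h)y)$ for $|y|\le1$. So $\beta=P(h)$ has the required property.
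\end{proof}

\subsection{Results from Section \ref{sec:simple}}

\subsubsection{Theorem \ref{thm:ppad}}

\begin{proof}[Proof of Part 1]
Let $N=K-1$ and $\ell=(L-\mu)/5$, and set
\[
\nu=(1-\gamma\mu)^N,\qquad \zeta=1-\Big(1-\frac{2\gamma\ell}{1-\gamma\mu}\Big)^N\in(0,1),\qquad\beta=\frac\zeta4 .
\]
We have $\zeta\ge1-e^{-2N\gamma\ell}\ge\min\{1/2,\,N\gamma\ell\}$. The hypotheses then give $\zeta^2(\kappa-1)>80$, that is, $\ell\zeta^2>16\mu$. Define the $2\times2$ matrices
\[
A=\mu I+\ell\begin{pmatrix}1&1\\1&1\end{pmatrix},\quad
B=\mu I+\ell\begin{pmatrix}\beta^2&\beta\\\beta&1\end{pmatrix},\quad
X=(I-\gamma A)^N=\nu\begin{pmatrix}1-\zeta/2&-\zeta/2\\-\zeta/2&1-\zeta/2\end{pmatrix}.
\]
The product $J=BX$ satisfies
\[
J_{11}\le\nu\big(\mu+\ell\beta^2-\ell\beta\zeta/2\big)=\nu\big(\mu-\ell\zeta^2/16\big)<0,\qquad
J_{22}\ge\nu\ell\big(1-\zeta/2-\beta\zeta/2\big)>0 .
\]

We switch between $A$ and $B$ with the function $G(t,r)=\frac14(t+r)_+^2+\frac14(t-r)_+^2$. It is convex and $1$-smooth. It equals $(t^2+r^2)/2$ for $t\ge|r|$, and it vanishes for $t\le-|r|$.

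Let $t_j=(i_j-X_{11}o_j)/X_{21}$ and $a=\mu+\ell+\ell/n$. Let $\hat s_k=S(1-(1-\gamma a)^{k-1})$, where $S>0$ is chosen so that
\begin{equation}\label{eq:gap}
\hat s_K-\hat s_{K-1}\ge4n+2+\max_j\big(2\norm{o_j}_1+2\norm{t_j}_1+|b_j|\big).
\end{equation}
Let $\bar s=(\hat s_{K-1}+\hat s_K)/2$, and define $S'$ by $\ell S'+\ell\bar s/n=aS$. For $x=(s,y,w)\in\R\times\R^n\times\R^n$, put
\begin{align*}
f_+(x)={}&\frac\mu2\norm x^2+\frac\ell2(s-S')^2+\ell\sum_{i=1}^n\Big[G\Big(\frac{\bar s-s}n,\,y_i+w_i\Big)+G\Big(\frac{s-\bar s}n,\,\beta y_i+w_i\Big)\Big]\\
&+\frac\epsilon2\sum_j\big(\inp{o_j}y+\inp{t_j}w+b_j+s-\hat s_K\big)_+^2 .
\end{align*}
This is a hinge task, since a square is a sum of two squared hinges. The first line is $(\mu+4\ell)$-smooth. The second is $\epsilon\Lambda$-smooth, where $\Lambda=\sum_j(1+\norm{o_j}^2+\norm{t_j}^2)$. So $f_+\in\F_{\mu,L}$ if $\epsilon\Lambda\le\ell$.

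Start the inner loop at $x\in\mathcal X$. We claim that the $s$-coordinate of $x_k$ is $\hat s_k+(1-\gamma a)^{k-1}s$, and that each pair $(y_i,w_i)$ has been multiplied by $(I-\gamma A)^{k-1}$. Suppose this holds at some $k<K$. Then each pair has norm at most $\sqrt2$, and the $s$-coordinate is at most $\hat s_{K-1}+1$. By \eqref{eq:gap}, the first $G$-terms are in their quadratic regime, while the second $G$-terms and the last sum have zero gradient. The gradient is therefore $a(s-S)$ in the $s$-coordinate and is given by $A$ on each pair. This proves the claim at $k+1$.

At step $K$ the two $G$-terms exchange roles. So on $\mathcal X$,
\[
q_{f_+}(x)=\big(a(1-\gamma a)^N(s-S),\ (J\otimes I_n)(y,w)\big)+\epsilon P(x),
\]
where $\epsilon P(x)$ is the gradient of the last sum at $x_K$. The map $P$ is $\Lambda$-Lipschitz. If $s=0$ and $w=0$, then $x_K=(\hat s_K,X_{11}y,X_{21}y)$. By the choice of $t_j$, the $y$-component of $P$ is then $V(y)$.

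Let $v=(s,w)$, $f_-(y,v)=f_+(y,-v)$ and $f_0(x)=\mu\norm x^2/2$, so that $q_{f_0}(x)=\mu\nu x$. Use the weights $p/2,p/2,1-p$, where $pJ_{11}+(1-p)\mu\nu=0$. Mirroring removes the constant term and the off-diagonal entries of $J$. The remaining linear part is diagonal. It vanishes on $y$, and it is at least $2c:=(1-p)\mu\nu$ on $v$. The averaged perturbation is $\epsilon\Lambda$-Lipschitz, and its $v$-component vanishes at $v=0$. Both claims follow with $\epsilon=\min\{\ell,c\}/\Lambda$ and $\alpha=p\epsilon$. All numbers involved are rationals computable in polynomial time.
\end{proof}

For Part 2 we use the \textsc{Pure-Circuit} problem, which \citet{deligkas2022} proved to be PPAD-complete. An instance has $n$ nodes, each of which is the output of exactly one gate. One must assign a value in $\{0,1,\bot\}$ to each node, subject to two kinds of gates.
\begin{itemize}
\item A NOR gate has two inputs and one output. The output must be $1$ if both inputs are $0$, and $0$ if some input is $1$.
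\item A PURIFY gate has one input and two outputs. At least one output must lie in $\{0,1\}$. If the input lies in $\{0,1\}$, both outputs must equal it.
\end{itemize}

\begin{proof}[Proof of Part 2]
Let $\operatorname{cl}(t)=t_+-(t-1)_+$. Given an instance, define $F:\R^n\to[0,1]^n$ as follows. The output of a NOR gate with inputs $i,j$ is $\operatorname{cl}(2-3y_i-3y_j)$. The outputs of a PURIFY gate with input $i$ are $\operatorname{cl}(4y_i-1)$ and $\operatorname{cl}(4y_i-2)$.

Suppose $\norm{y-F(y)}_\infty\le0.1$, so that every $y_i\ge-0.1$. Read $y_i$ as $0$ if $y_i\le0.1$, as $1$ if $y_i\ge0.9$, and as $\bot$ otherwise. The two NOR conditions hold because they correspond to $y_i+y_j\le0.2$ and $y_i+y_j\ge0.8$. For PURIFY, the first output reads as $1$ if $y_i\ge1/2$, and the second reads as $0$ if $y_i\le1/2$. Both outputs copy an input that reads as $0$ or $1$. So $y$ gives a solution.

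Apply Part 1 to $V(y)=y-F(y)$, which is a network because $t=t_+-(-t)_+$. Let $(y,v)$ be a $\delta$-fixed point. Taking $x'=(y,0)$ gives $c\norm v^2\le\delta$. Now take $x'=(F(y),v)$. Since $q$ is $M$-Lipschitz and $\norm{V(y)}\le2\sqrt n$,
\[
\alpha\norm{V(y)}^2\le\delta+2M\sqrt{n\delta/c}.
\]
Here $1/\alpha=n^{O(1)}$, so an inverse polynomial $\delta$ forces $\norm{V(y)}\le0.1$. This proves hardness.

For membership, let $x^+$ be the projection of $x-q(x)$ onto $\mathcal X$. The map $x\mapsto x^+$ is Lipschitz and computable in polynomial time. Finding a point where $\norm{x^+-x}$ is below a given tolerance is therefore in PPAD \citep{etessami2010}. The optimality condition for the projection gives, for all $x'\in\mathcal X$,
\[
\inp{q(x)}{x-x'}\le\big(\norm{q(x)}+2\sqrt d\big)\norm{x^+-x}.
\]
So a tolerance of polynomial bit length yields a $\delta$-fixed point.
\end{proof}

\subsubsection{Theorem \ref{thm:diverge}}

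\begin{proof}
We use a quadratic whose axes rotate slowly with the distance from the origin. Fix $A=\operatorname{diag}(\lambda_1,\lambda_2)$ with $\mu<\lambda_1<\lambda_2<L$. Let $\rho_i=1-\gamma\lambda_i$, so that $1>\rho_1>\rho_2>0$. Let $N=K-1$ and $\omega=\pi/(N\log(1/\rho_1))$. All constants below are independent of $N$ and $x$.

Let $\mathcal R(t)$ be rotation by the angle $t$. For $x\ne0$ set
\[
U(x)=\mathcal R(\omega\log\norm x),\qquad\tilde x=U(x)^\top x,\qquad f(x)=\tfrac12\inp{\tilde x}{A\tilde x},
\]
and let $f(0)=0$. Differentiating gives
\[
\nabla f(x)=U(x)A\tilde x+O(\omega\norm x),\qquad\nabla^2f(x)=U(x)AU(x)^\top+O(\omega).
\]
The gradient extends continuously to the origin. So for large $N$, $f$ lies in $\F_{\mu,L}(\R^2)$ and is minimized at $0$.

Along the inner loop, $\norm{x_{k+1}}/\norm{x_k}\in[\rho_2/2,1]$ for large $N$. Hence $U(x_{k+1})^\top U(x_k)=I+O(\omega)$, and
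\begin{equation}\label{eq:frame}
\tilde x_{k+1}=\operatorname{diag}(\rho_1,\rho_2)\,\tilde x_k+O(\omega\norm{x_k}).
\end{equation}
Since $N\omega$ is constant, $\norm{x_K}\le C\rho_1^N\norm x$. Thus, for every $x$,
\begin{equation}\label{eq:bad}
\inp{q_f(x)}{x}\le LC\rho_1^N\norm x^2 .
\end{equation}

Let $\vartheta$ be the polar angle of $\tilde x$. Fix $t\ge1$, and suppose $|\tan\vartheta|\le t$. Let $\tau_k$ be the absolute slope of $\tilde x_k$. By \eqref{eq:frame}, $\tau_{k+1}\le(\rho_2/\rho_1)\tau_k+O_t(\omega)$ as long as $\tau_k\le t$. So for large $N$ all slopes are at most $t$, and $\tau_K\to0$ uniformly as $N\to\infty$.

Each step multiplies the first coordinate of $\tilde x_k$ by $\rho_1(1+O_t(\omega))$. This coordinate therefore keeps its sign, and $\norm{x_K}\ge c_t\rho_1^N\norm x$ for some $c_t>0$. It follows that $\omega\log(\norm{x_K}/\norm x)=-\pi+O_t(\omega)$, which gives $U(x)^\top U(x_K)=-I+O_t(\omega)$. Hence, uniformly over such $x$,
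\begin{equation}\label{eq:good}
\inp{q_f(x)}{x}=-\norm{x_K}\norm x\big(\lambda_1|\cos\vartheta|+o(1)\big)\le-c_t'\rho_1^N\norm x^2
\end{equation}
for some $c_t'>0$ and all large $N$.

Take the $n$ equally weighted clients $f\circ\mathcal R(2\pi j/n)$, where $n\ge8$. At any $x\neq0$, their angles $\vartheta$ are equally spaced. At least a quarter of them have $|\tan\vartheta|\le1$, and a fraction at most $1/t+2/n$ have $|\tan\vartheta|>t$. The others contribute negatively by \eqref{eq:good}. Combining \eqref{eq:bad} and \eqref{eq:good},
\[
\inp{q(x)}x\le\Big(-\frac{c_1'}4+LC\Big(\frac1t+\frac2n\Big)\Big)\rho_1^N\norm x^2 .
\]
Choose $t$ and $n$ so that the bracket is negative, and then take $N$ large. The growth bound follows from $\norm{x-\eta q(x)}\norm x\ge\inp{x-\eta q(x)}x$.
\end{proof}

\end{document}
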